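# Deterministic Incomplete Cholesky Factorization with an Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete Cholesky factorization builds a low-rank representation of a kernel matrix from a small fraction of its entries. The usual pivot rule is deterministic, but its error can exceed the best possible by an unbounded factor. The standard remedies sample at random or read the whole matrix. We show that neither is necessary. For every positive semidefinite $n\times n$ matrix $Q$ and every $k$, a deterministic algorithm reads $O(nk)$ entries, performs $O(nk^2)$ operations in exact arithmetic, and selects $O(k)$ pivots whose residual has spectral norm at most $\frac1k\sum_{j>k}\lambda_j(Q)$. It also returns a guaranteed bound on this norm. The number of entries is optimal up to a constant, even among randomized algorithms. We then derive a relative error bound for the SVM trained on this representation. Finally, for every unitarily invariant norm we determine the order of the number of entries that a deterministic constant-factor rank-$k$ approximation requires. It is $nk$ for the trace norm and $n^{3/2}k^{1/2}$ for the Frobenius norm.

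**Keywords:** Incomplete Cholesky Factorization, Nyström Approximation, Derandomization, Query Complexity, Support Vector Machine

## 1. Introduction

Fine and Scheinberg (2001) showed that an interior point iteration for SVM training costs $O(nk^2)$ operations once the kernel matrix $Q$ is replaced by a matrix $\tilde Q=VV^T$ of rank $k$. They obtained $V$ at the same cost by incomplete Cholesky factorization, always pivoting on the largest remaining diagonal entry. This procedure is deterministic, evaluates the kernel $O(nk)$ times, and reports the trace of its residual $\Delta Q=Q-\tilde Q$. However, it may fail to find a good approximation when one exists.

Later work supplied guarantees in two ways. The first is random sampling, which goes back to Smola and Schölkopf (2000) and Williams and Seeger (2001). Write $\tau_k(Q)=\sum_{j>k}\lambda_j(Q)$. Musco and Musco (2017) achieve

$$0\preceq \Delta Q\preceq \frac{\tau_k(Q)}{k}\,I \tag{1}$$

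with constant probability, using $O(k\log k)$ pivots and $O(nk\log k)$ entries. Trace and spectral bounds are also known for randomly pivoted Cholesky (Chen et al., 2025; Epperly, 2026). The second way is deterministic column selection (Guruswami and Sinop, 2012; Boutsidis et al., 2014; Cohen et al., 2015), which uses all of $Q$ or explicit feature vectors.

The closest deterministic result that reads few entries is due to Bhattacharjee et al. (2024). For a positive semidefinite matrix with entries bounded by one, they obtain spectral error $\epsilon n$ from $O(n/\epsilon^2)$ entries. They prove a lower bound of $\Omega(n/\epsilon)$, match it within a factor $\log n$ for entries in $\{-1,0,1\}$, and ask whether $O(n/\epsilon)$ entries always suffice.

We prove that (1) can be achieved deterministically with $O(k)$ pivots, $O(nk)$ entries and $O(nk^2)$ operations in exact arithmetic. These are the costs of the original greedy procedure, up to constant factors. The case $k=\lceil1/\epsilon\rceil$ answers the question above. The result rests on three observations:

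1. The data can be thinned in blocks, reading only kernel values within each block. The errors of the blocks add up to a quantity controlled by $\tau_k(Q)$.

2. A block can be thinned by one sweep of rank-one updates, which costs about as much as a few Cholesky factorizations of the block. No random choice is needed in the sweep.

3. The error allowed in each block is a known number. Adding these numbers bounds $\|\Delta Q\|_2$, which in turn bounds the *relative* error of the SVM objective.

Several ingredients are borrowed. Merging and thinning is a classical device, and the level-dependent accuracy that we use appears in Chazelle and Matoušek (1996). It has been applied to deterministic subspace coresets (Feldman et al., 2016) and to randomized kernel dictionaries (Calandriello et al., 2017). Our sweep derandomizes the online sampling rule of Cohen et al. (2016), which descends from the barrier method of Batson et al. (2012) through Lee and Sun (2015). Using the original barrier method instead would cost order $k^4$ per block. The sweep costs order $k^3$.

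Section 2 relates pivots to weighted subsets of the data. Section 3 shows how to thin one block. Section 4 assembles the factorization and applies it to SVM training. Section 5 proves matching bounds on the number of entries, and Section 6 discusses what remains open.

### 1.1 Notation

Throughout, $Q$ is a real symmetric positive semidefinite $n\times n$ matrix whose entries are computed on demand. Eigenvalues are listed in decreasing order and padded with zeros. The vector of ones is $e$. We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$. All projectors are orthogonal. For $C\succeq0$ and a projector $\Pi$ we put

$$T(C,\Pi)=\operatorname{tr}\big((I-\Pi)C\big),\qquad\text{so that}\qquad \tau_k(C)=\min_{\operatorname{rank}\Pi\le k}T(C,\Pi).$$

We count exact arithmetic operations, square roots and comparisons. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The choice $\omega=3$ gives algorithms that use only classical linear algebra. Implied constants depend at most on this choice.

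## 2. Pivots and Weighted Subsets

Write $Q=\Phi^T\Phi$, where $\Phi$ has columns $\phi_1,\dots,\phi_n$. These vectors appear only in the analysis. For weights $w\ge0$ let

$$C=\sum_i\phi_i\phi_i^T,\qquad C_w=\sum_i w_i\phi_i\phi_i^T .$$

The matrices $C$ and $Q$ have the same nonzero eigenvalues.

For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ project onto the span of $\{\phi_i:i\in S\}$. Incomplete Cholesky factorization with pivot set $S$, skipping zero pivots, produces

$$\tilde Q=VV^T=Q_{:,S}\,Q_{S,S}^{\dagger}\,Q_{S,:}=\Phi^T\Pi_S\Phi .$$

Computing $V$ takes $n|S|$ entries and $O(n|S|^{\omega-1})$ operations. Since $\Delta Q=\Phi^T(I-\Pi_S)\Phi$, we have $0\preceq\Delta Q\preceq Q$ and

$$\operatorname{tr}\Delta Q=T(C,\Pi_S),\qquad \|\Delta Q\|_2=\max\{z^TCz:\ \|z\|\le1,\ \Pi_Sz=0\}. \tag{2}$$

The weakness of greedy pivoting is shared by every deterministic rule that sees only the diagonal and its own pivot columns.

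**Example 1** *Run such a rule for $m<n$ steps on the identity matrix, and let $S$ be its pivots. Form $Q$ from the identity by filling the principal submatrix outside $S$ with ones. The rule sees the same numbers on $Q$ and selects $S$ again. Its residual has trace and norm $n-m$, although $\tau_1(Q)=m$.*

Some entries must therefore be spent away from the pivot columns. We spend them on finding weights with small support that satisfy

$$C-C_w\preceq\tfrac12(C+\mu I). \tag{3}$$

Let $S$ be the support of such weights. If $\Pi_Sz=0$, then $z^TC_wz=0$, and (3) gives $z^TCz\le\mu\|z\|^2$. By (2), condition (3) thus implies $\Delta Q\preceq\mu I$.

## 3. Thinning a Block by Rank-One Updates

In this section we are given the Gram matrix $K$ of vectors $u_1,\dots,u_m$, an integer $k\ge1$, and $\epsilon\in(0,1]$. Zero vectors are discarded at the outset. We seek multipliers $\rho_i\ge0$, few of them nonzero, such that

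$$B'=\sum_i\rho_iu_iu_i^T\quad\text{approximates}\quad B=\sum_iu_iu_i^T .$$

### 3.1 Choosing a ridge parameter

We first need a number $\lambda\le\tau_k(B)/k$ at which the block has effective dimension at most $2k$. It can be read from the characteristic polynomial of $K$.

Let $\theta_1\ge\dots\ge\theta_m$ be the eigenvalues of $K$, let $E_j$ be their $j$-th elementary symmetric polynomial, and put $h=2k$. Suppose first that $E_h>0$, and set

$$\lambda=E_h/E_{h-1}.$$

Every monomial of $E_h$ contains at least $k$ factors $\theta_i$ with $i>k$. Hence $kE_h\le\tau_k(B)E_{h-1}$, that is, $\lambda\le\tau_k(B)/k$. This estimate is familiar from volume sampling (Guruswami and Sinop, 2012).

Let $E_j^i$ denote the same polynomial with $\theta_i$ omitted, so that $E_j=E_j^i+\theta_iE_{j-1}^i$. Newton's inequality $E_h^iE_{h-2}^i\le(E_{h-1}^i)^2$ gives $E_h^iE_{h-1}\le E_{h-1}^iE_h$. Therefore $E_h^i\le\lambda E_{h-1}^i$ and $E_h\le(\theta_i+\lambda)E_{h-1}^i$. It follows that

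$$\sum_i\frac{\theta_i}{\theta_i+\lambda}\le\sum_i\frac{\theta_iE_{h-1}^i}{E_h}=2k ,$$

which is a form of an inequality of Darroch (1964). Define

$$A=B+\lambda I,\qquad H=K(K+\lambda I)^{-1}.$$

If instead $E_h=0$, then $\operatorname{rank}K<2k$. In this case we set $\lambda=0$, regard $A=B$ as an invertible operator on the span of the $u_i$, and let $H$ be the projector onto the range of $K$. In both cases

$$H_{ij}=u_i^TA^{-1}u_j,\qquad \operatorname{tr}H\le2k,\qquad 0\le\lambda\le\tau_k(B)/k. \tag{4}$$

Tridiagonalization and Gaussian elimination give $\lambda$ and $H$ in $O(m^3)$ operations. The bound $O(m^\omega)$ also holds, since the characteristic polynomial (Neiger and Pernet, 2021), an inverse, and a maximal independent set of columns (Ibarra et al., 1982) can all be computed deterministically at that cost.

### 3.2 The sweep

The following procedure resembles Cholesky elimination on two copies of $H$. It visits the indices in their given order and decides the fate of each one from its current columns.

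**Procedure 1.**

1. Set $M^+:=M^-:=H/\epsilon$, $Z:=0$, and $\ell_i:=H_{ii}$ for all $i$.

2. For $i=1,\dots,m$:

   **(i)** Set $\sigma^\pm:=M^\pm_{ii}$, $b^\pm:=\sum_{j>i}(M^\pm_{ji})^2$, and
   $$p:=\min\Big\{1,\ \frac{2(\sigma^++\sigma^-)}{\epsilon}+\frac{\ell_i}{\epsilon^2}\Big\}.$$
   For a candidate multiplier $\rho$ write
   $$t^\pm(\rho)=\epsilon\pm(1-\rho),\qquad\gamma^\pm(\rho)=\frac{t^\pm(\rho)}{1+\sigma^\pm t^\pm(\rho)} .$$

   **(ii)** If $p=1$, set $\rho_i:=1$. Otherwise let $\rho_i$ be an element of $\{0,1/p\}$ that minimizes
   $$\mathbf 1[\rho\ne0]-\frac2\epsilon\big(\gamma^+(\rho)b^++\gamma^-(\rho)b^-\big)+\frac{(Z+(\rho-1)\ell_i)^2}{\epsilon^4}.$$

   **(iii)** Set $Z:=Z+(\rho_i-1)\ell_i$. For all $j,l>i$, set $M^\pm_{jl}:=M^\pm_{jl}-\gamma^\pm(\rho_i)M^\pm_{ji}M^\pm_{li}$.

Note that $p>0$, because $u_i\ne0$ implies $\ell_i>0$. To analyze the procedure, consider the matrices

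$$X_i^\pm=\epsilon A+\sum_{j\le i}t^\pm(\rho_j)\,u_ju_j^T .$$

We claim that after step $i$ both are positive definite, and that $M^\pm_{jl}=u_j^T(X_i^\pm)^{-1}u_l$ for $j,l>i$. For $i=0$ this follows from (4). By the Sherman–Morrison formula, step $i$ preserves the claim provided that $1+\sigma^\pm t^\pm(\rho_i)>0$. If $p=1$ this is clear, since then $t^\pm=\epsilon$.

Suppose that $p<1$. Fix either sign and omit it from the notation. Then $\sigma\le\epsilon p/2$. The pair $(t_0,t_1)=(t(0),t(1/p))$ is

$$(1+\epsilon,\ 1+\epsilon-1/p)\qquad\text{or}\qquad(\epsilon-1,\ \epsilon-1+1/p).$$

In both cases

$$t_0,\,t_1\ge-1/p,\qquad t_0t_1\ge-2/p. \tag{5}$$

The first inequality gives $1+\sigma t\ge1-\epsilon/2>0$ for both candidates, which proves the claim.

At the end of the sweep, $X_m^\pm=\epsilon A+\epsilon B\pm(B-B')$. Positivity of these two matrices yields

$$\pm(B'-B)\preceq2\epsilon B+\epsilon\lambda I. \tag{6}$$

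When $\lambda=0$, this extends from the span of the $u_i$ to the whole space, because $B$ and $B'$ vanish on its complement.

We next count the nonzero multipliers by the method of conditional expectations. Let $N_i$ be their number after step $i$, and let $Z_i$ be the value of $Z$ at that time. Put

$$\Psi_i=N_i+\frac2\epsilon\sum_{j>i}u_j^T\big((X_i^+)^{-1}+(X_i^-)^{-1}\big)u_j+\frac{Z_i^2}{\epsilon^4}.$$

The expression in (ii) differs from $\Psi_i$ by a term independent of $\rho$, so the procedure minimizes $\Psi_i$ over the candidates.

Compare its choice with a random $\rho$ that equals $1/p$ with probability $p$ and $0$ otherwise. Then $\mathbb E\rho=1$ and $\mathbb Et=\epsilon$. If $p<1$, the second inequality in (5) gives

$$\mathbb E\gamma=\frac{(1-p)t_0}{1+\sigma t_0}+\frac{p\,t_1}{1+\sigma t_1}=\frac{\epsilon+\sigma t_0t_1}{(1+\sigma t_0)(1+\sigma t_1)}\ge0 .$$

If $p=1$, then $\gamma>0$. The three terms of $\Psi$ therefore change as follows, in expectation.

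- The first grows by $p\le2(\sigma^++\sigma^-)/\epsilon+\ell_i/\epsilon^2$.
- The second loses its summand $j=i$, which equals $2(\sigma^++\sigma^-)/\epsilon$. Its other summands do not grow, because $\mathbb E\gamma^\pm\ge0$.
- The third grows by $\ell_i^2(1-p)/(p\epsilon^4)$. This is at most $\ell_i/\epsilon^2$, since either $p=1$ or $p\ge\ell_i/\epsilon^2$.

A minimum does not exceed an average, so $\Psi_i\le\Psi_{i-1}+2\ell_i/\epsilon^2$. Since $\Psi_0=4\operatorname{tr}H/\epsilon^2$, we obtain $\Psi_m\le6\operatorname{tr}H/\epsilon^2\le12k/\epsilon^2$. Thus

$$N_m\le12k/\epsilon^2,\qquad|Z_m|\le\epsilon\sqrt{12k}\le4\epsilon k. \tag{7}$$

As written, the sweep takes $O(m^3)$ operations. The decision at step $i$ uses only column $i$ of $M^\pm$, so the updates can be delayed. To process an interval of $r$ columns, process its first half recursively, apply the accumulated updates to the second half by a matrix product, and then process the second half. The product costs $O(mr^{\omega-1})$. Summing over dyadic intervals gives $O(m^\omega)$.

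### 3.3 The trace outside a subspace

Inequality (6) alone is not enough for repeated thinning. The term $\epsilon\lambda I$ may have a large trace, which could inflate the ridge parameters in later rounds. The bound on $Z_m$ prevents this. Arguments of this kind underlie projection-cost preservation (Cohen et al., 2015, 2017).

Let $\Pi$ have rank at most $k$, and write $T=T(B,\Pi)$. By (4), $k\lambda\le T$. If $\lambda=0$, then (6) gives $|T(B',\Pi)-T|\le2\epsilon T$. Otherwise define

$$Y=A^{-1/2}(B'-B)A^{-1/2},\qquad W=A^{1/2}(I-\Pi)A^{1/2}-\lambda I .$$

Then $\|Y\|_2\le2\epsilon$ by (6), and $\operatorname{tr}Y=\sum_i(\rho_i-1)\ell_i=Z_m$.

The matrix $W+\lambda I$ has the same eigenvalues as $(I-\Pi)A(I-\Pi)$. Hence the eigenvalues of $W$ are $-\lambda$, repeated $\operatorname{rank}\Pi$ times, together with those of $B$ compressed to the range of $I-\Pi$. Their absolute values sum to at most $k\lambda+T\le2T$. Consequently,

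$$|T(B',\Pi)-T|=|\lambda\operatorname{tr}Y+\operatorname{tr}(WY)|\le4\epsilon k\lambda+4\epsilon T\le8\epsilon T .$$

We collect the conclusions of this section.

**Lemma 1** *From the Gram matrix of $u_1,\dots,u_m$, a deterministic algorithm computes in $O(m^\omega)$ operations a number $\lambda\in[0,\tau_k(B)/k]$ and multipliers $\rho_i\ge0$, at most $12k/\epsilon^2$ of them nonzero, such that (6) holds and*

$$|T(B',\Pi)-T(B,\Pi)|\le8\epsilon\,T(B,\Pi)\qquad\text{whenever }\operatorname{rank}\Pi\le k.$$

## 4. Approximating the Whole Kernel Matrix

We now thin the data repeatedly. Each round halves the number of points, so later rounds can afford larger blocks and higher accuracy. Fix $\delta\in(0,1]$ and put

$$\epsilon_j=\frac{\delta}{48j^2},\qquad s_j=\lceil12k/\epsilon_j^2\rceil .$$

To *thin* a set of indices means to apply Lemma 1 to its vectors $\sqrt{w_i}\,\phi_i$ and replace each $w_i$ by $\rho_iw_i$. The Gram matrix needed for this has entries $\sqrt{w_iw_l}\,Q_{il}$.

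**Procedure 2.**

1. Set $w:=e$ and $j:=1$.

2. While the support of $w$ has more than $2s_j$ elements:

   **(i)** Split it arbitrarily into blocks of sizes between $2s_j$ and $4s_j$.

   **(ii)** Thin each block with accuracy $\epsilon_j$, and set $j:=j+1$.

3. Thin the remaining support, as one block, with accuracy $\epsilon_1$.

Number the rounds $1,\dots,J$, with step 3 as round $J$. Each block in step 2 loses at least half of its points. Round $j$ therefore starts with at most $2^{1-j}n$ points, in blocks of size at most $4s_j$. Since $s_j=O(j^4k/\delta^2)$, the number of entries read is at most

$$\sum_j2^{1-j}n\cdot4s_j=O(nk/\delta^2).$$

Likewise, the number of operations is $O\big(\sum_j2^{-j}ns_j^{\omega-1}\big)=O\big(n(k/\delta^2)^{\omega-1}\big)$. The final support has at most $s_1$ elements.

To bound the error, let $\eta_j$ be the accuracy used in round $j$. Then

$$\eta:=\sum_j\eta_j\le\frac{\delta}{48}\Big(\frac{\pi^2}6+1\Big)\le\frac\delta{16}.$$

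Let $C^j$ be the matrix $C_w$ after round $j$, with $C^0=C$. Summing Lemma 1 over the blocks gives $|T(C^j,\Pi)-T(C^{j-1},\Pi)|\le8\eta_jT(C^{j-1},\Pi)$ whenever $\operatorname{rank}\Pi\le k$. Because $1-8\eta\ge1-\delta$ and $\exp(8\eta)\le1+\delta$, it follows that

$$(1-\delta)\,T(C,\Pi)\le T(C^j,\Pi)\le(1+\delta)\,T(C,\Pi)\qquad\text{for all }j. \tag{8}$$

Let $\Lambda_j$ be the sum of the ridge parameters used in round $j$, and let $\Pi^*$ attain $\tau_k(C)$. Each block has $k\lambda\le\tau_k(B)\le T(B,\Pi^*)$. Adding over the blocks and using (8), we get

$$k\Lambda_j\le T(C^{j-1},\Pi^*)\le2\tau_k(Q).$$

This bound does not depend on the number of blocks. In particular, the computable number $\beta=\sum_j\eta_j\Lambda_j$ is at most $\delta\tau_k(Q)/(8k)$.

Next, summing (6) over the blocks gives

$$\pm(C^j-C^{j-1})\preceq2\eta_jC^{j-1}+\eta_j\Lambda_jI .$$

By induction, $C^j\preceq\exp(2\eta)(C+\beta I)\preceq2(C+\beta I)$ for all $j$. Adding over the rounds, we obtain

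$$\pm(C^J-C)\preceq4\eta(C+\beta I)+\beta I\preceq\delta C+2\beta I .$$

With $\mu=2\beta/\delta$, this proves the following.

**Theorem 2** *For every $Q\succeq0$, $k\ge1$ and $\delta\in(0,1]$, Procedure 2 reads $O(nk/\delta^2)$ entries and performs $O(n(k/\delta^2)^{\omega-1})$ operations. It finds weights $w\ge0$ with $O(k/\delta^2)$ nonzero components, and a number $\mu\in[0,\tau_k(Q)/k]$, such that*

$$\pm(C_w-C)\preceq\delta(C+\mu I),\qquad|T(C_w,\Pi)-T(C,\Pi)|\le\delta\,T(C,\Pi)$$

*for every projector $\Pi$ of rank at most $k$.*

Take $\delta=1/2$ and pivot on the support of $w$. Then (3) holds, so $\Delta Q\preceq\mu I$. Since also $\Delta Q\preceq Q$, we have $\lambda_j(\Delta Q)\le\min\{\mu,\lambda_j(Q)\}$, and therefore $\operatorname{tr}\Delta Q\le r\mu+\tau_r(Q)$ for every $r$. For $r\le k$ we also have $\mu\le\tau_r(Q)/k$. This establishes our main result.

**Theorem 3** *For every $Q\succeq0$ and $k\ge1$, a deterministic algorithm computes an incomplete Cholesky factorization $\tilde Q=VV^T$ with $O(k)$ pivots, and a number $\mu$, such that*

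$$0\preceq Q-\tilde Q\preceq\mu I,\qquad\mu\le\frac{\tau_k(Q)}k,$$

$$\operatorname{tr}(Q-\tilde Q)\le\Big(1+\frac rk\Big)\tau_r(Q)\qquad\text{for all }r\le k .$$

*It reads $O(nk)$ entries and performs $O(nk^{\omega-1})$ operations, which is $O(nk^2)$ with classical matrix multiplication.*

If $|Q_{ij}|\le1$ for all $i,j$, then $\tau_k(Q)\le n$. For $\epsilon\in(0,1]$, the choice $k=\lceil1/\epsilon\rceil$ gives $\|Q-\tilde Q\|_2\le\epsilon n$ from $O(n/\epsilon)$ entries. This answers the question of Bhattacharjee et al. (2024) and matches their lower bound.

### 4.1 A prescribed number of pivots

Suppose that the optimizer can accept only $k$ columns. Guruswami and Sinop (2012) proved the following. Given vectors whose outer products sum to $B$, and integers $r\le k$, a deterministic polynomial time algorithm finds at most $k$ of the vectors such that the projector $\Pi$ onto their span satisfies

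$$T(B,\Pi)\le\kappa\,\tau_r(B),\qquad\kappa=\frac{k+1}{k+1-r}.$$

Run Procedure 2 with accuracy $\delta/3$. Obtain coordinates for the surviving weighted vectors by factoring their Gram matrix, and apply this algorithm to them. By Theorem 2, the resulting set $S$ satisfies

$$(1-\tfrac\delta3)\,T(C,\Pi_S)\le T(C_w,\Pi_S)\le\kappa\,\tau_r(C_w)\le(1+\tfrac\delta3)\,\kappa\,\tau_r(C).$$

Together with (2), this gives the next statement.

**Theorem 4** *Given $Q\succeq0$, $1\le r\le k$ and $\delta\in(0,1]$, a deterministic algorithm finds an incomplete Cholesky factorization with at most $k$ pivots and*

$$\operatorname{tr}\Delta Q\le(1+\delta)\,\frac{k+1}{k+1-r}\,\tau_r(Q).$$

*It reads $O(nk/\delta^2)$ entries and performs $O(n(k/\delta^2)^{\omega-1})+(k/\delta)^{O(1)}$ operations.*

For $r=k$, no choice of pivots can guarantee a factor below $k+1$, even when all of $Q$ is known (Deshpande et al., 2006).

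### 4.2 Relative error in the SVM objective

The number $\mu$ also serves as a stopping criterion. Given a tolerance $\lambda>0$, run the algorithm of Theorem 3 for $k=1,2,4,\dots$ until $\mu\le\lambda$. To see when this happens, define the effective dimension

$$d_\lambda=\operatorname{tr}\big(Q(Q+\lambda I)^{-1}\big).$$

At most $2d_\lambda$ eigenvalues of $Q$ are at least $\lambda$. Every other eigenvalue $\theta$ satisfies $\theta\le2\lambda\theta/(\theta+\lambda)$. Hence $k\ge2d_\lambda$ implies $\tau_k(Q)\le2\lambda d_\lambda\le\lambda k$. The search thus stops with $k\le\max\{1,4d_\lambda\}$, and the costs of its runs form a geometric sum.

Now let $Q$ be the labeled kernel matrix of a training set with labels $a\in\{-1,1\}^n$, and let $c>0$ be the penalty. By duality, the optimal value of the 1-norm soft margin problem is

$$\nu=\max\big\{e^Tx-\tfrac12x^TQx:\ a^Tx=0,\ 0\le x\le c\big\}.$$

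Let $\tilde\nu$ be the value with $\tilde Q$ in place of $Q$, attained at $\tilde x$. Since $\tilde Q$ is the Gram matrix of the projected vectors, $\tilde\nu$ is the best objective value, in the *original* training problem, of a hyperplane whose normal lies in the span of the pivots. In particular $\tilde\nu\ge\nu$.

Fine and Scheinberg (2001) bound $\tilde\nu-\nu$ through $\|\Delta Q\|_2$ and then replace this norm by the trace. For other spectral perturbation bounds, see Cortes et al. (2010). Here we can keep the spectral norm. If $\Delta Q\preceq(\epsilon/c)I$, the box constraints give

$$\tilde x^T\Delta Q\,\tilde x\le(\epsilon/c)\|\tilde x\|^2\le\epsilon\,e^T\tilde x .$$

For $t=(1+\epsilon/2)^{-1}$ the point $t\tilde x$ is feasible, and $t-\epsilon t^2/2=t^2$. Therefore

$$\nu\ge\big(t-\tfrac12\epsilon t^2\big)e^T\tilde x-\tfrac12t^2\,\tilde x^T\tilde Q\tilde x=t^2\tilde\nu .$$

**Theorem 5** *Let $\epsilon>0$ and $d=1+d_{\epsilon/c}$. Without knowing $d$, a deterministic algorithm finds an incomplete Cholesky factorization with $O(d)$ pivots such that*

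$$\nu\le\tilde\nu\le(1+\epsilon/2)^2\,\nu .$$

*It uses $O(nd)$ kernel evaluations and $O(nd^{\omega-1})$ operations.*

The two stopping criteria can differ greatly. If $\lambda_j(Q)=n/j^2$ and the tolerance $\lambda$ is fixed, then $\operatorname{tr}\Delta Q\le\lambda$ requires rank $\Omega(n)$, whereas $d_\lambda=O(\sqrt n)$.

## 5. How Many Entries Are Needed

Let $|||\cdot|||$ be a unitarily invariant norm on $n\times n$ matrices, and let $g(j)$ be the norm of a projector of rank $j$. For $1\le k\le n$ and $\epsilon>0$, consider deterministic algorithms that read entries adaptively and return, for every $Q\succeq0$, a matrix $L$ of rank at most $k$ with

$$|||Q-L|||\le(1+\epsilon)\,\mathrm{opt},\qquad\mathrm{opt}=\min_{\operatorname{rank}L'\le k}|||Q-L'|||. \tag{9}$$

The matrix $L$ need not be symmetric. Let $q$ be the smallest worst-case number of entries read by such an algorithm. Only entries are counted in this section.

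The norm is a monotone, symmetric and convex function of the singular values. Discarding all but the first $j$ of them and averaging over cyclic shifts shows that

$$|||R|||\ge\frac{g(j)}{j}\cdot(\text{sum of the $j$ largest singular values of }R). \tag{10}$$

In particular, $\mathrm{opt}\ge g(n)\tau_k(Q)/n$ and $g(k)\ge kg(n)/n$.

### 5.1 An upper bound

Apply Theorem 3 with a parameter $s\ge k$, and let $L$ be the truncation of $\tilde Q$ to its $k$ largest eigenvalues. Then $Q-L\succeq0$. Put $y_j=\lambda_j(Q-L)-\lambda_{k+j}(Q)$ for $j=1,\dots,n$. Weyl's inequalities give

$$\lambda_{k+j}(Q)\le\lambda_j(Q-L)\le\mu+\lambda_{k+j}(\tilde Q)\le\mu+\lambda_{k+j}(Q),$$

so $0\le y_j\le\mu$. Moreover,

$$\sum_jy_j=\sum_{j\le k}\big(\lambda_j(Q)-\lambda_j(\tilde Q)\big)\le k\mu .$$

Thus $y$ is a convex combination of vectors that have at most $k$ entries equal to $\mu$ and all others zero. Since $\mu\le\tau_k(Q)/s$, the triangle inequality yields

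$$|||Q-L|||\le\mathrm{opt}+\mu\,g(k)\le\Big(1+\frac{n\,g(k)}{s\,g(n)}\Big)\mathrm{opt}.$$

Hence (9) holds for $s=\max\{k,\lceil ng(k)/(\epsilon g(n))\rceil\}$, at a cost of $O(ns)$ entries.

### 5.2 Matrices of exact rank $k$

Any algorithm satisfying (1) or (9) must reproduce every positive semidefinite matrix of rank $k$ exactly. A dimension count shows what this costs.

Consider $n\times k$ lower trapezoidal matrices $G$ with positive diagonal. They form an open set of dimension $N=nk-k(k-1)/2$, on which $G\mapsto GG^T$ is injective. For each set $\Omega$ of fewer than $N$ positions, the polynomial map $G\mapsto(GG^T)_\Omega$ has locally constant rank, less than $N$, outside a null set.

Choose $G$ outside all these finitely many null sets, and suppose that on $GG^T$ the algorithm reads such a set $\Omega$. By the constant rank theorem, there is a curve through $G$ along which these entries do not change. The algorithm gives the same answer at every point of the curve, and is correct at no more than one. Therefore

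$$q\ge N\ge nk/2. \tag{11}$$

Locally these curves are coordinate lines. By Fubini's theorem, a measurable algorithm reading fewer than $N$ entries is thus correct only on a null set of matrices $G$. Drawing $G$ from a density and conditioning on the random choices of the algorithm shows that randomized algorithms also need $N$ entries in the worst case. The number of entries in Theorem 3 is therefore optimal up to a constant.

### 5.3 Hidden blocks

Larger bounds come from hiding blocks of ones among the unread entries. Bhattacharjee et al. (2024) use this idea for additive error.

Take an algorithm that satisfies (9) and reads at most $q$ entries. Put $D=\lceil8q/n\rceil$ and $m=\lfloor n/(4D)\rfloor$. By (11), $4k\le D\le10q/n$, and hence

$$q>\frac{n^2}{40(m+1)}. \tag{12}$$

It remains to bound $m$. The bounds (13) and (14) below are trivial for $m=0$, so assume $m\ge1$.

Run the algorithm on the identity matrix. Let $L$ be its output, and let $P$ project onto the column space of $L$. The off-diagonal positions read form a graph with at most $q$ edges, in which at most $n/4$ vertices have degree $D$ or more. Color the other vertices properly with $D$ colors, and cut each color class into groups of size $m$. Fewer than $Dm\le n/4$ vertices are left over. We obtain at least $n/(2m)\ge8k$ disjoint groups, and no off-diagonal entry inside any group has been read.

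The normalized indicator vectors of the groups are orthonormal, so the squared norms of their images under $P$ sum to at most $k$. Let $U$ have as its columns the $k$ of them with the smallest images. Then $\operatorname{tr}(U^TPU)\le k/4$.

Form $Q$ from the identity by filling the principal submatrices of these $k$ groups with ones. The algorithm returns $L$ on $Q$ as well. The nonzero eigenvalues of $Q$ are $m$, repeated $k$ times, and $1$, repeated $n-km$ times. Hence $\mathrm{opt}=g(n-km)\le g(n)$.

Since $(I-P)L=0$ and $QU=mU$, we have

$$\operatorname{tr}\big(UU^T(I-P)(Q-L)\big)=m\operatorname{tr}\big(U^T(I-P)U\big)\ge\tfrac34mk .$$

The matrix $UU^T(I-P)$ has rank at most $k$ and spectral norm at most one. The $k$ largest singular values of $Q-L$ therefore sum to at least $3mk/4$. By (9) and (10), $\frac34m\,g(k)\le(1+\epsilon)g(n)$, so

$$m+1\le\frac73(1+\epsilon)\frac{g(n)}{g(k)}. \tag{13}$$

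For the trace norm we can say more. Since $Q\preceq I+mUU^T$,

$$|||Q-L|||\ge\operatorname{tr}\big((I-P)(Q-L)\big)=n-\operatorname{tr}(PQ)\ge n-k-\tfrac14mk .$$

By (9), the left side is at most $n-km+\epsilon n$. Thus $k(3m/4-1)\le\epsilon n$, which gives

$$m+1\le4\max\{1,\epsilon n/k\}. \tag{14}$$

Combining (11)–(14) with Section 5.1 and the trivial bound $q\le n^2$ proves our last result.

**Theorem 6** *For every unitarily invariant norm, $1\le k\le n$ and $\epsilon>0$,*

$$\max\Big\{\frac{nk}2,\ \frac{n^2g(k)}{100(1+\epsilon)g(n)}\Big\}\ \le\ q\ \le\ O\Big(nk+\frac{n^2g(k)}{\epsilon\,g(n)}\Big).$$

*In particular, $q=\Theta\big(n^2g(k)/g(n)\big)$ for every fixed $\epsilon$. For the trace norm, $q=\Theta(n\min\{n,k/\epsilon\})$ uniformly in $\epsilon\in(0,1]$.*

For the Schatten $p$-norm and fixed $\epsilon$, this reads $q=\Theta(n^{2-1/p}k^{1/p})$. In the Frobenius norm, randomized algorithms need only $nk/\epsilon$ entries up to logarithmic factors (Bakshi et al., 2020, improving on Musco and Woodruff, 2017), while deterministic ones need order $n^{3/2}k^{1/2}$. So at fixed accuracy and for small $k$, randomness saves a polynomial factor in the Frobenius norm. In the trace norm it saves at most a constant.

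## 6. Concluding Remarks

Incomplete Cholesky factorization can be deterministic, read $O(nk)$ entries, run in $O(nk^2)$ operations, and still satisfy (1) on every positive semidefinite matrix. What the greedy rule lacks is information about entries outside its pivot columns, and a constant factor more kernel evaluations supplies enough of it.

Our results are worst-case bounds in exact arithmetic. The constants in Procedure 2 were chosen for a short proof and are far too large for direct use, and we have not tested the method numerically. Tuning them and analyzing the sweep in floating point arithmetic are natural next steps. For norms other than the trace norm, Theorem 6 also leaves open the exact dependence on $\epsilon$ as $\epsilon\to0$.
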